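\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\A{\mathcal A}
\newcommand*\R{\mathbb R}
\DeclareMathOperator{\ba}{ba}
\DeclareMathOperator{\bacore}{ba-core}

\begin{document}

\title{On Bounded Below Games on a Field of Sets:\\
A Short Proof of the Bondareva-Shapley Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study transferable utility games on a field of subsets of an arbitrary
player set, with bounded additive set functions as allocations. Bartl and
Pint\'er proved that, for such games bounded below, balancedness
characterizes the non-emptiness of the core.

We give a short proof of their theorem which quotes no result other than
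Zorn's Lemma. We raise the values of the coalitions as far as the
balancedness inequalities permit. All these inequalities then become
equalities, so the raised game is itself an allocation in the core. No
duality, separation or compactness theorem is used, and the case of
finitely many players is not assumed known.

Their theorem on bounded below games with restricted cooperation follows
in a few lines.
\end{abstract}

\noindent{\it Keywords:\/} TU games with infinitely many players, core,
balancedness, bounded additive set functions, Zorn's Lemma

\smallskip
\noindent{\it 2020 Mathematics Subject Classification:\/} 91A12, 91A07

\smallskip
\noindent{\it JEL Classification:\/} C71

\section{Introduction}

The core of a transferable utility (TU) game consists of those divisions of
the value of the grand coalition on which no coalition can improve. The
first thing to ask about it is whether such a division exists.

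For finitely many players, \citet{Bondareva1963} and \citet{Shapley1967}
showed that one exists exactly when the game is balanced.
\citet{Schmeidler1967} obtained the same characterization for non-negative
games on an arbitrary field of sets, the allocations being bounded additive
set functions; see also \citet{Kannai1969}. \citet{BartlPinter2023} proved
it for all games on a field that are bounded below. Their theorem is our
subject.

The proofs known to us obtain the allocation from another existence
theorem. \citet{BartlPinter2023} apply the finite Bondareva-Shapley Theorem
on each finite subfield, estimate the variation norms of the resulting
measures, and conclude by Alaoglu's Theorem.
\citet{MarinacciMontrucchio2004}, as we recall their argument, treat bounded
games by a similar passage from finite subfields, using Tychonoff's Theorem.
\citet{CornetPinter2026} extend the game to simple functions by the Choquet
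integral and apply an asset pricing theorem of \citet{Cornet2025}.
\citet{CornetPinter2027} recover the result in a framework built on Ky Fan's
theorem on linear inequalities in locally convex spaces. They also show that
a balanced game on a field always has an additive, possibly unbounded, core
allocation, and that a lower bound on the game makes it bounded.

Our contribution is a direct proof of the theorem of Bartl and Pint\'er
(Theorem~\ref{thm-main}), at full strength. We take a maximal set function
above the game among those satisfying the balancedness inequalities, and one
short computation shows that it is additive. The argument needs no space of
simple functions, no linear functional on such a space, no norm and no
topology. It is the same for finitely and infinitely many players, so it
proves the classical theorem along the way.

The device of showing that an extremal object is linear is not ours. It is
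familiar from the proof of the Hahn-Banach Theorem through minimal sublinear
functionals, see e.g.\ \citet{Simons2008}, and from the fact that maximal
coherent lower previsions are linear, see \citet{Walley1991}. What we add is
to apply it to the coalition function itself. To go through the Hahn-Banach
Theorem, one has to build a functional on the simple functions, check that
it is finite and superlinear, and then quote a theorem which rests on a
maximality argument of its own. Here the maximality argument is the whole
proof.

Sections \ref{sec-prelim} and~\ref{sec-BS} contain the definitions and the
statement of the theorem. Section~\ref{sec-notions} introduces some
notation, and Section~\ref{sec-proof} gives the proof, followed by an
example and two by-products. Section~\ref{sec-restricted} deals with
restricted cooperation.

\section{Preliminaries on infinite TU games}\label{sec-prelim}

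Let $N$ be a non-empty set of players, finite or infinite. (For
$N=\emptyset$ the theorems below are trivial.) Let $\A$ be a {\it field of
sets\/} over~$N$; that is, a collection of subsets of~$N$ which contains
$\emptyset$ and is closed under complements and finite unions. Its members
are the {\it coalitions}. A {\it game\/} is a function $v\colon\A\to\R$ with
$v(\emptyset)=0$. It is {\it bounded below\/} if there is an $L\in\R$ with
$v(S)\geq L$ for all $S\in\A$. Functions on~$\A$ are ordered pointwise.

A function $\mu\colon\A\to\R$ is {\it additive\/} if
$\mu(S\cup T)=\mu(S)+\mu(T)$ whenever $S,T\in\A$ are disjoint. We write
$\ba(\A)$ for the set of the additive functions with
$\sup_{S\in\A}|\mu(S)|<\infty$. The {\it core\/} of~$v$ is
\[
\bacore(v)=\bigl\{\,\mu\in\ba(\A):\mu(N)=v(N)\text{ and }\mu\geq v\,\bigr\}.
\]

\section{The Bondareva-Shapley Theorem}\label{sec-BS}

Let $\chi_S\colon N\to\{0,1\}$ be the characteristic function of
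$S\subseteq N$. A {\it system of weights\/} is a function
$\lambda\colon\A\to[0,\infty)$ which vanishes at all but finitely many
coalitions. Sums over~$S$ run over~$\A$. The game $v$ is {\it balanced\/}
if every system of weights satisfies
\[
\sum_S\lambda(S)\chi_S=\chi_N
\quad\Longrightarrow\quad
\sum_S\lambda(S)v(S)\leq v(N).
\]

We shall prove the following result, which is Theorem~4 of
\citet{BartlPinter2023}.

\begin{theorem}[Bondareva-Shapley Theorem for games bounded below]
\label{thm-main}
Let $\A$ be a field of sets over a finite or infinite set~$N$, and let
$v\colon\A\to\R$ be a game that is bounded below. Then
$\bacore(v)\neq\emptyset$ if and only if $v$ is balanced.
\end{theorem}

For finite~$N$ this is the theorem of \citet{Bondareva1963} and
\citet{Shapley1967}, and for $v\geq0$ it is that of \citet{Schmeidler1967}.
We use neither special case.

\section{Covers and their slack}\label{sec-notions}

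Fix a game~$v$. We call a system of weights $\lambda$ a {\it cover\/} if
$\sum_S\lambda(S)\chi_S$ is constant on~$N$, and we denote the constant
by~$h(\lambda)$. The {\it slack\/} of a function $w\colon\A\to\R$ at the
cover~$\lambda$ is
\[
s_w(\lambda)=h(\lambda)\,v(N)-\sum_S\lambda(S)w(S).
\]
Both $h$ and $s_w$ are linear in~$\lambda$, and a linear combination of
covers is again a cover as long as its weights are non-negative.

For example, let $S_1,\ldots,S_r$ be a {\it partition\/} of~$N$, by which we
mean a list of pairwise disjoint, possibly empty, coalitions with union~$N$.
Counting each term of the list with weight one gives a cover, and its slack
is $v(N)-w(S_1)-\cdots-w(S_r)$.

The only result we quote is {\it Zorn's Lemma\/}: a non-empty partially
ordered set in which every non-empty chain has an upper bound has a maximal
element.

\section{Proof of Theorem~\ref{thm-main}}\label{sec-proof}

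\begin{proof}[Proof of Theorem~\ref{thm-main}]
The ``only if'' part is the usual computation. Let $\mu$ be additive and let
$\lambda$ be a cover. The coalitions of positive weight generate a finite
field, with atoms $B_1,\ldots,B_m$, say. Then
\begin{equation}\label{eq-additive}
\sum_S\lambda(S)\mu(S)
=\sum_{j=1}^m\mu(B_j)\sum_{S\supseteq B_j}\lambda(S)
=h(\lambda)\,\mu(N).
\end{equation}
For $\mu\in\bacore(v)$ and $h(\lambda)=1$, this yields
$\sum_S\lambda(S)v(S)\leq v(N)$.

For the ``if'' part, let $v$ be balanced and bounded below by~$L$. Put
\[
W=\bigl\{\,w\colon\A\to\R \;:\; w\geq v\text{ and }
s_w(\lambda)\geq0\text{ for every cover }\lambda\,\bigr\}.
\]

\smallskip
{\it Step 1: $W$ has a maximal element.}
We have $v\in W$. Indeed, if $h(\lambda)>0$, apply balancedness to
$\lambda/h(\lambda)$; if $h(\lambda)=0$, then only $\emptyset$ can have
positive weight, so $s_v(\lambda)=0$. The partition $S$, $N\setminus S$
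shows that
\begin{equation}\label{eq-bounds}
v(S)\leq w(S)\leq v(N)-v(N\setminus S)
\qquad\text{for all } w\in W,\ S\in\A.
\end{equation}
Hence the pointwise supremum of a non-empty chain in~$W$ is real-valued. It
belongs to~$W$, because each inequality $s_w(\lambda)\geq0$ involves only
finitely many coalitions, and on these the supremum is approximated
arbitrarily well by a single member of the chain. By Zorn's Lemma, $W$ has a
maximal element~$\mu$.

\smallskip
{\it Step 2: $s_\mu(\pi)=0$ for every cover~$\pi$.}
Let $F=\{\,A\in\A:\pi(A)>0\,\}$ and let $\varepsilon>0$. For $A\in F$,
raising the single value $\mu(A)$ by~$\varepsilon$ takes us out of~$W$, by
maximality. So there is a cover~$\lambda_A$ with
\[
0\leq s_\mu(\lambda_A)<\varepsilon\,\lambda_A(A).
\]
In particular $\lambda_A(A)>0$, and after rescaling $\lambda_A$ we may assume
that $\lambda_A(A)=\pi(A)$. Then $\rho=\sum_{A\in F}\lambda_A-\pi$ has
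non-negative weights, so it is a cover, and
\[
0\leq s_\mu(\pi)\leq s_\mu(\pi)+s_\mu(\rho)
=\sum_{A\in F}s_\mu(\lambda_A)
\leq\varepsilon\sum_{A\in F}\pi(A).
\]
As $\varepsilon>0$ was arbitrary, $s_\mu(\pi)=0$.

\smallskip
{\it Step 3: $\mu\in\bacore(v)$.}
Let $S,T\in\A$ be disjoint and put $R=N\setminus(S\cup T)$. Step~2, applied
to three partitions of~$N$, gives
\[
\mu(S)+\mu(T)+\mu(R)=\mu(S\cup T)+\mu(R)=\mu(N)=v(N).
\]
Thus $\mu$ is additive and $\mu(N)=v(N)$. By~\eqref{eq-bounds}, we have
$\mu\geq v$ and $L\leq\mu\leq v(N)-L$. Therefore $\mu\in\bacore(v)$.
\end{proof}

The lower bound~$L$ entered only in the last line. \citet{BartlPinter2023}
showed that it cannot be omitted. We recall the shorter example of
\citet[Example~5]{CornetPinter2026}.

\begin{example}
Let $\A$ consist of the finite and the cofinite subsets of $N=\mathbb N$.
Put $v(S)=|S|$ for finite~$S$ and $v(S)=-|N\setminus S|$ for cofinite~$S$.
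This game is additive, hence balanced by~\eqref{eq-additive}. Any
$\mu\in\bacore(v)$ would satisfy
$v(S)\leq\mu(S)\leq v(N)-v(N\setminus S)=v(S)$ for all $S\in\A$. Since $v$
is unbounded, the core is empty.
\end{example}

Without the lower bound, the proof still gives the following. The existence
assertion is due to \citet{CornetPinter2027}.

\begin{corollary}
Let $v$ be a balanced game on a field~$\A$, not necessarily bounded below.
The maximal elements of~$W$ are exactly the additive, possibly unbounded,
functions $\mu\geq v$ with $\mu(N)=v(N)$, and at least one such function
exists.
\end{corollary}

\begin{proof}
Steps 1--3 show, without using~$L$, that a maximal element exists and that
every maximal element has the stated properties. Conversely, a
function~$\mu$ with these properties lies in~$W$ by~\eqref{eq-additive}. If
$w\in W$ and $w\geq\mu$, then
$w(S)\leq v(N)-w(N\setminus S)\leq\mu(N)-\mu(N\setminus S)=\mu(S)$ for all
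$S\in\A$, so $w=\mu$.
\end{proof}

\begin{remark}
If the field $\A=\{A_1,A_2,\ldots\}$ is finite or countable, then Zorn's
Lemma is not needed either: it suffices to raise each value once. Start from
the balanced game $w_0=v$, and obtain $w_n$ from~$w_{n-1}$ by raising the
value at~$A_n$ by
\[
\delta_n=\inf\bigl\{\,s_{w_{n-1}}(\lambda):
\lambda\text{ is a cover with }\lambda(A_n)=1\,\bigr\}.
\]
The partition $A_n$, $N\setminus A_n$ is such a cover, so
$0\leq\delta_n<\infty$, and $\delta_n$ is the largest raise at~$A_n$ that
keeps the function in~$W$. As in Step~1, $\mu=\sup_n w_n$ lies in~$W$. If
$w\in W$ and $w\geq\mu$, then every cover with $\lambda(A_n)=1$ satisfies
\[
w(A_n)-w_{n-1}(A_n)\leq s_{w_{n-1}}(\lambda)-s_w(\lambda)
\leq s_{w_{n-1}}(\lambda).
\]
Hence $w(A_n)\leq w_n(A_n)\leq\mu(A_n)$ for all~$n$, and $\mu$ is maximal.
\end{remark}

\section{Games with restricted cooperation}\label{sec-restricted}

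Now let $\A'$ be any collection of subsets of~$N$ with $\emptyset,N\in\A'$,
and let $\A$ be the field it generates. Consider a function
$v'\colon\A'\to\R$ with $v'(\emptyset)=0$. Its core $\bacore(v')$ consists
of the $\mu\in\ba(\A)$ such that $\mu(N)=v'(N)$ and $\mu(S)\geq v'(S)$ for
all $S\in\A'$. Following \citet{BartlPinter2023}, we call $v'$
{\it bounded-balanced\/} if it extends to a game on~$\A$ that is balanced
and bounded below. Their second result, Theorem~8 of their paper, reduces to
Theorem~\ref{thm-main}, as it does there.

\begin{theorem}
Let $\A'$ be a collection of subsets of~$N$ with $\emptyset,N\in\A'$, and let
$v'\colon\A'\to\R$ be bounded below, with $v'(\emptyset)=0$. Then
$\bacore(v')\neq\emptyset$ if and only if $v'$ is bounded-balanced.
\end{theorem}

\begin{proof}
If $v$ is a balanced extension of~$v'$ to~$\A$ that is bounded below, then
$\emptyset\neq\bacore(v)\subseteq\bacore(v')$ by Theorem~\ref{thm-main}.
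Conversely, given $\mu\in\bacore(v')$, let $v$ agree with $v'$ on~$\A'$ and
with $\mu$ on $\A\setminus\A'$. Then $v$ is bounded below and
$\mu\in\bacore(v)$, so $v$ is balanced by Theorem~\ref{thm-main}.
\end{proof}

\end{document}
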